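# Optimal No-Regret Learning for Ranked Markets with Changing Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated pricing for a fixed population of buyers when an adversary chooses the features of the good and the seller's objective in each round. Buyers have unknown linear valuations in $d$ features, their ranking is the same in every round, and the seller observes only the exact total demand. For $n$ buyer types and $N=\min\{n,T\}$, we give an algorithm with $O(d\log\log T+d^3\log(2dN))$ expected regret against the best price of each round. For $T$ at least a polynomial in $d$, we prove a lower bound of $\Omega(d\log\log T+d\log N)$. In every fixed dimension the minimax regret is therefore $\Theta(\log\log T+\log N)$, and it is $\Theta(\log T)$ for demand curves of arbitrary shape. The same bounds hold for contextual linear contracts with binary outcomes and convex effort costs.

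## 1. Introduction

The $\Theta(\log\log T)$ regret bound of Kleinberg & Leighton (2003) for selling one good to one buyer has been extended in two directions. Liu et al. (2021) handle *one buyer and many goods*, where each good is described by adversarially chosen features. Dütting et al. (2023) handle *many buyers and one good*. Their revenue curve is an arbitrary one-sided Lipschitz function, and their regret does not depend on how many discontinuities it has.

We ask what happens with many buyers and many goods. The seller then faces a new one-sided Lipschitz function in every round, evaluates it once, and is compared with its maximum. With $n$ buyer types there are $nd$ unknown coefficients, and $n$ may be far larger than $T$.

We consider *ranked markets*. The buyer of rank $q\in(0,1]$ has an unknown vector $\theta_q\in\mathbb R^d$ and values a good with features $x$ at $\langle\theta_q,x\rangle$. For every good that is offered, this value is nonincreasing in $q$. We assume no smoothness in $q$. In statistical terms, the quantiles of the value distribution are linear in the features, as in the quantile regression model of Koenker & Bassett (1978). After posting a price, the seller sees the fraction of the market that bought.

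**Theorem 1.1** (Restatement of Corollary 3.3 and Theorem 5.1)**.** *Consider a fixed ranked market with at most $n\le\infty$ types and exact demand feedback, normalized as in Section 2. Let $N=\min\{n,T\}$. There is a randomized algorithm whose expected regret against adaptively chosen contexts and payoffs is*
$$O\big(d\log\log T+d^3\log(2dN)\big).$$
*If $T\ge Cd^4$ for a universal constant $C$, every algorithm has worst-case expected regret $\Omega(d\log\log T+d\log N)$.*

For fixed $d$, this determines the regret up to a constant factor, jointly in $n$ and $T$. The $\log\log T$ term is also tight in $d$. We do not determine the coefficient of $\log N$, which lies between $d$ and $d^3$ in order.

The lower bound shows that the number of discontinuities starts to matter once the function changes over time. A single good with a known, declining production cost is enough. The upper bound shows that the dependence is only logarithmic, even when all the features change adversarially.

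The main step of the algorithm is simple. We find the buyer who, in the best case consistent with the data, would be the most profitable marginal buyer. We then post a uniformly random price in the range of values that this buyer could have. In expectation, this teaches us about every buyer ranked between the intended marginal buyer and the actual one. Such a group must have either substantial mass or a substantial spread of values. We therefore use a potential that weights each buyer by its mass plus the gaps to its neighbors. The weights sum to $O(d)$ for any number of buyers, and the algorithm never needs to know them.

**Organization.** Applications and earlier work are discussed next, and Section 2 defines the problem. Section 3 proves the lower bound. Section 4 analyzes two pricing rules in isolation. Section 5 combines them and outlines the analysis. The deferred proofs appear in full in the appendices.

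### 1.1. Applications

**Example 1: Selling a catalog of goods to multiple buyers.** A standard model in contextual pricing gives a buyer the value $\langle\beta,x\rangle+\xi$, where $\beta$ and the distribution of the bounded taste parameter $\xi$ are unknown. A richer model uses $\langle\beta,x\rangle+\xi\langle\eta,x\rangle$ with $\langle\eta,x\rangle\ge0$, so that features also affect the dispersion of values. Both are ranked markets in which the vectors $\theta_q$ lie on a line. We allow them to trace out a curve. The seller may maximize revenue, profit under a changing unit cost, or profit under a changing capacity for each round.

**Example 2: Learning linear contracts for changing tasks.** A principal delegates a sequence of tasks to one agent and pays a bonus on success. The agent's effort levels and their success probabilities are unknown, and the cost of each level is linear in the features of the task. If cost is convex in success probability for every task, the effort levels behave like ranked buyers (Appendix A). When the principal observes the success probability, the regret for fixed $d$ and $n$ effort levels is $\Theta(\log\log T+\log\min\{n,T\})$.

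### 1.2. Related Work

Our starting point is Dütting et al. (2023), who maximize one fixed one-sided Lipschitz function with $O(\log\log T)$ regret. Running their algorithm separately for each context gives no useful guarantee when contexts do not repeat.

Noise-free contextual pricing with one buyer was developed by Cohen et al. (2016), Lobel et al. (2018), Paes Leme & Schneider (2018) and Liu et al. (2021). The last of these obtains $O(d\log\log T+d\log d)$ regret. We take from it the volume of an inflated knowledge set as a measure of progress, the double-cone estimate in Lemma 4.1, and the one-buyer version of Lemma 4.3.

For several buyers, Dütting et al. (2023) note that the method of Emamjomeh-Zadeh et al. (2021) gives $O(n\log\log T)$ regret for a single good. The closest contextual result we know is due to Feng et al. (2026). They keep a knowledge set for each trader in a two-sided market and price optimistically. Their profit regret, divided by the number $n$ of traders per side, is $O(d\log\log T+nd\log d)$. They need no ranking, but they observe each trader's decision, and the bound is vacuous for $n\ge T$.

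Feng et al. (2025) ask whether (doubly) logarithmic regret extends to contextual principal-agent games with many actions. They prove polynomial lower bounds, caused by actions that some contexts make impossible to incentivize. Example 2 is a positive result for a related model in which convexity excludes such actions.

With one random buyer per round, regret is polynomial in $T$. See Tullii et al. (2024) and Xu & Wang (2026) for $\tilde O(T^{2/3})$ bounds in the additive model, and Lykouris et al. (2025) for an $\tilde O(n\sqrt{dT})$ bound with $n$ unranked types.

## 2. Preliminaries

We write $B$ for the Euclidean unit ball in $\mathbb R^d$ and $(s)_+=\max\{s,0\}$. The base of $\log$ is two, and $T\ge4$.

**Definition 2.1** (Ranked Markets)**.** A *market* is a map $q\mapsto\theta_q$ from $(0,1]$ to $[-1,1]^d$. A context $x\in B$ is *admissible* if $q\mapsto\langle\theta_q,x\rangle$ is nonincreasing, left-continuous and takes values in $[0,1]$. The *demand* $D(p,x)\in[0,1]$ at price $p$ is then defined by
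$$q\le D(p,x)\iff\langle\theta_q,x\rangle\ge p\qquad\text{for all }q\in(0,1].$$
The market has $n$ *types* if there are $0=q_0<q_1<\dots<q_n=1$ such that $\theta_q$ is constant on each $(q_{i-1},q_i]$. If there is no such partition, $n=\infty$.

A *payoff* is a function $F:[0,1]^2\to\mathbb R$ of price and demand that is nondecreasing and 1-Lipschitz in each argument. The main example is the profit $F(p,y)=(p-c)_+\,y$ at unit cost $c\in[0,1]$. Appendix A shows that the positive part can be dropped.

In the RANKEDMARKETPRICING problem, an unknown market is fixed in advance. In round $t$, an adversary who has seen all earlier rounds reveals an admissible context $x_t$ and a payoff $F_t$. The algorithm posts $p_t\in[0,1]$ and observes $D(p_t,x_t)$. With $f_t(p)=F_t(p,D(p,x_t))$, its regret is
$$\sum_{t=1}^T\Big(\sup_p f_t(p)-f_t(p_t)\Big).$$

Each $f_t$ is 1-right-Lipschitz, meaning that $f_t(p+\delta)\le f_t(p)+\delta$ for $\delta\ge0$. Conversely, any left-continuous 1-right-Lipschitz $f:[0,1]\to[0,1]$ arises with $d=1$, up to an affine rescaling. To see this, take $D(p,1)=1+(f(p)-f(0)-p)/2$ and $F(p,y)=y+p/2$.

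**Remark 2.2.** It suffices to prove the upper bound for finite $n$. Rounding every observed demand down to a multiple of $1/T$ produces exactly the demand of the $T$-type market $q\mapsto\theta_{\lceil qT\rceil/T}$. Admissible contexts remain admissible, and each $f_t$ decreases by at most $1/T$. The rounding therefore adds at most $1$ to the regret.

**Definition 2.3.** A *knowledge set* for a buyer is a compact convex set $K\subseteq[-1,1]^d$ containing that buyer's vector. Its *range* along $x$ is the interval $\{\langle\theta,x\rangle:\theta\in K\}$. A purchase at price $p$ intersects $K$ with $\{\theta:\langle\theta,x\rangle\ge p\}$, and a rejection intersects it with $\{\theta:\langle\theta,x\rangle\le p\}$. For $z\in(0,1]$, let
$$\psi_z(K)=\ln\frac{\operatorname{vol}(K+zB)}{\operatorname{vol}(zB)}.$$

Shrinking $K$ cannot increase $\psi_z(K)$. Since $\emptyset\ne K\subseteq\sqrt d\,B$,
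$$0\le\psi_z(K)\le d\ln(2d/z).\tag{1}$$

## 3. An $\Omega(d\log\log T+d\log N)$ Lower Bound

The first term is inherited from the one-buyer problem.

**Theorem 3.1** (Kleinberg & Leighton, 2003)**.** *If a single buyer has a fixed value drawn uniformly from $[0,1]$, every randomized posted-price algorithm has expected revenue regret $\Omega(\log\log T)$.*

For the second term we use an equal-revenue market. At unit cost $c$, a constant fraction of the prices are suboptimal by about $c$. A spike of width about $c$ at any of them would be the new optimum, so the seller must inspect about $1/c$ locations at a constant total loss. We then halve $c$, which forces a finer inspection.

**Theorem 3.2.** *Let $L\ge1$ be an integer with $n\ge2^{L+1}$ and $T\ge d^2L2^{L+3}$. There is a fixed sequence of contexts and unit costs on which every algorithm has expected profit regret at least $dL/128$ for some market with at most $n$ types.*

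*Proof.* Let $M=2^{L+1}$ and $\xi(q)=\min\{1,1/(2q)\}$. The *base market* has $M$ types of equal mass, and every coordinate of type $i$ equals $\xi(i/M)$. There are $L$ phases, indexed by $j=3,\dots,L+2$. In phase $j$ the cost is $c_j=2^{-j}$, and each coordinate vector $e_k$ is the context for $dL2^j$ rounds. These phases fit within $T$ rounds. Any remaining rounds repeat the last context and cost.

In the base market, a price with positive demand $y$ has $y\ge1/2$ and is at most $\xi(y)$. Its profit at cost $c$ is thus at most $1/2-cy$. The optimum is $(1-c)/2$, attained at price $1$.

A *slot of level $j$* consists of a coordinate $k$ and a price interval $(\xi(\alpha+h),\xi(\alpha)]$, where $h=2c_j$ and $\alpha\in\{3/4,\,3/4+h,\dots,1-h\}$. Give each such slot weight $c_j$. There are $d/(8c_j)$ slots of level $j$, so the total weight over all levels is $dL/8$. A slot of level $j$ is *checked* if, by the end of phase $j$, the algorithm posts a price in its interval under context $e_k$.

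Suppose first that in the base market every slot is checked with probability at least $1/2$. A round of phase $i$ checks at most one slot of each level $j\ge i$, for a total weight below $2c_i$. If it checks any slot, its demand is at least $3/4$, so its regret is at least $c_i/4$. The total regret is therefore at least one eighth of the checked weight. Its expectation is at least $dL/128$.

Otherwise some slot, with parameters $j,k,\alpha$, is unchecked with probability above $1/2$. Modify the market by raising coordinate $k$ of $\theta_q$ to $\xi(\alpha)$ for all $q\in(\alpha,\alpha+h]$. Since $\alpha$ and $h$ are multiples of $1/M$, this adds no types. All contexts remain admissible, and demand changes only inside the slot. In phase $j$ under context $e_k$, the price $\xi(\alpha)$ now earns at least
$$\Big(\frac1{2\alpha}-c_j\Big)(\alpha+h)\ge\frac12+\frac h2-c_j=\frac12 .$$
Run the algorithm on both markets with the same random bits. With probability above $1/2$, the runs agree through phase $j$ and avoid the slot. In the modified market the algorithm then loses at least $c_j/2$ in each of $dL2^j$ rounds. Its expected regret is at least $dL/4$. $\square$

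**Corollary 3.3.** *For a universal constant $C$ and all $T\ge Cd^4$, every algorithm for* RANKEDMARKETPRICING *with at most $n$ types has worst-case expected regret $\Omega(d\log\log T+d\log N)$.*

*Proof.* As in Paes Leme & Schneider (2018), draw a single type uniformly from $[0,1]^d$ and show each $e_k$ for $\lfloor T/d\rfloor$ rounds. The coordinates are independent, so Theorem 3.1 gives $\Omega(d\log\log T)$. This suffices for $n\le3$.

For $n\ge4$, also apply Theorem 3.2 with $L=\lfloor\min\{\log n-1,\frac14\log T\}\rfloor=\Omega(\log N)$. Its hypothesis holds because $d^2L2^{L+3}\le8d^2\sqrt T\le T$. Take the larger of the two bounds. $\square$

For $d\ge2$, costs are not needed. Apply Theorem 3.2 to the first $d-1$ coordinates, set the last coordinate of every buyer to $1$, and replace context $e_k$ at cost $c$ by the context $(e_k-ce_d)/\sqrt2$. Revenue at price $p$ is then $1/\sqrt2$ times the old profit at price $\sqrt2p+c$. So Corollary 3.3 also holds for pure revenue maximization.

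## 4. Algorithmic Warmup

This section studies two ways to choose a price. Fix a nonzero $x\in B$. For a knowledge set $K$ and a radius $z\in(0,1]$, let $G_K$ be the distribution function of $\langle\Theta,x\rangle$, where $\Theta$ is uniform in $K+zB$. The three lemmas below are proved in Appendix B.

**Lemma 4.1.** *Let $K$ have range $[\ell,u]$.*

*(a) $G_K(\ell-z)=0$ and $G_K(u+z)=1$. If $u>\ell$, then $G_K$ is Lipschitz with constant $d/(u-\ell)$.*

*(b) A purchase at price $p$ lowers $\psi_z(K)$ by at least $G_K(p-z)$. A rejection lowers it by at least $\ln(1/G_K(p+z))\ge1-G_K(p+z)$.*

### 4.1. Random Prices

A single price cannot bisect many knowledge sets at once. Suppose instead that we choose a target buyer with range $[a,b]$ and draw the price uniformly from this range. A buyer whose range is higher than the target's may still reject, and one whose range is lower may still purchase. The probability of either event is bounded by the expected progress on that buyer, however different its knowledge set is from the target's.

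**Lemma 4.2.** *Let $p$ be uniform on $[a,b]$, where $w=b-a>0$. Let a buyer have knowledge set $K$ with range $[\ell,u]$, and let $\Delta$ be the drop in $\psi_z(K)$ caused by the buyer's response.*

*(a) If $\ell\ge a$ and $u\ge b$, then $\Pr[\text{rejection}]\le8d\,(\mathbb E\Delta+2z/w)$.*

*(b) If $\ell\le a$ and $u\le b$, then $\Pr[\text{purchase}]\le8d\,(\mathbb E\Delta+2z/w)$.*

### 4.2. KL Search for a Group

When the target's range is very short, losing buyers is much more expensive than underpricing. We then switch to the asymmetric search of Kleinberg and Leighton (KL), in the form given by Liu et al. (2021). We compute a cautious price for each buyer we want to keep and post the lowest of these prices.

**Lemma 4.3.** *Let $0<\varepsilon\le(2d)^{-4}$, $\rho=\varepsilon^{1/4}$ and $z=\varepsilon^4$. Consider finitely many knowledge sets whose ranges $[\ell,u]$ all satisfy $\ell\ge a$ and $u\ge b$. Suppose that one has range exactly $[a,b]$ and that $b-a>\varepsilon^2$. For each set $K$ choose $s_K$ with $G_K(s_K)\in[\rho/2,\rho]$, and let $p=\min_Ks_K-z$. Then:*

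*(a) $p\in[a,b]$.*

*(b) For each set, a rejection at $p$ lowers $\psi_z$ by at least $\ln(1/\rho)$.*

*(c) For a set attaining the minimum, either response lowers $\psi_z$ by at least $\rho/4$.*

## 5. An Optimistic Hybrid Algorithm

**Theorem 5.1.** *There is a randomized algorithm for* RANKEDMARKETPRICING *with expected regret $O(d\log\log T+d^3\log(2dN))$, where $N=\min\{n,T\}$. For finite $n$, it needs to know neither $n$ nor $T$.*

The algorithm keeps a set $Q$ consisting of $0$, $1$ and the demands observed so far. Consecutive elements $q'<q''$ of $Q$ define a *cell* $(q',q'']$. Every rank $q\in(0,1]$ has a knowledge set $K_q$. Ranks in the same cell have the same set, so only one polytope per cell is stored.

**Algorithm 1** Optimistic Random and KL Search

Start with $Q=\{0,1\}$ and $K_q=[-1,1]^d$ for all $q$. In round $t$, given $x=x_t$ and $F=F_t$:

1. **Use the ranking.** Let $[\ell_0(q),u_0(q)]$ be the range of $K_q$ along $x$. Set
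$$\ell(q)=\max\Big\{0,\max_{q'\ge q}\ell_0(q')\Big\},\qquad u(q)=\min\Big\{1,\min_{0<q'\le q}u_0(q')\Big\}.$$
Intersect $K_q$ with $\{\theta:\ell(q)\le\langle\theta,x\rangle\le u(q)\}$. Put $\ell(0)=u(0)=1$.
2. **Choose a target.** Let $\hat q$ be the smallest maximizer of $F(u(q),q)$ over $q\in Q$. Set $a=\ell(\hat q)$, $b=u(\hat q)$, $w=b-a$ and $m=|Q|-1$.
3. **Post a price.** If $w\le1/t^2$, post $p=a$ (a *safe round*). Otherwise let the *scale* $\varepsilon$ be the smallest element of $\{1\}\cup\{2^{-2^k}:k=0,1,\dots\}$ that is at least $w$.
   - If $\varepsilon>(2dm)^{-4}$, post a uniformly random $p\in[a,b]$ (a *random round*).
   - Otherwise post the price of Lemma 4.3 for the sets $K_q$ with $q\in Q$ and $0<q\le\hat q$ (a *KL round*).
4. **Update.** Observe the demand $y$. Record a purchase at $p$ in $K_q$ for all $q\le y$, and a rejection for all $q>y$. Add $y$ to $Q$.

By Remark 2.2 we may assume that $n$ is finite. The *shortfall* of a round is
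$$\sigma=(b-p)+(\hat q-y)_+ .$$
It measures how far we fell short of selling the quantity $\hat q$ at the price $b$.

We now define the potential. Let $X$ be the set of all admissible contexts. The *gap* below type $i$ is
$$g_i=\max_{x\in X}\langle\theta_{q_i}-\theta_{q_{i+1}},x\rangle\qquad(1\le i<n),$$
and we put $g_0=g_n=1$. Let $w_0=(2dN)^{-8}$ and $z_0=w_0^2/(1280d^2)$, and set
$$\omega_i=(q_i-q_{i-1})+g_{i-1}+g_i,\qquad\Phi=\sum_{i=1}^n\omega_i\,\psi_{z_0}(K_{q_i}).$$
The weights depend only on the market. In particular, they do not depend on which contexts the adversary chooses.

The analysis consists of three statements.

**Theorem 5.2.** *The regret of every round is at most its shortfall. The total shortfall of the safe rounds is at most $2$.*

**Theorem 5.3.** *The potential $\Phi$ never increases and lies in $[0,100d^2\ln(2dN)]$. In a random round, conditional on the past and on $(x_t,F_t)$, the expected shortfall is at most $64d$ times the expected drop in $\Phi$.*

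**Theorem 5.4.** *The total shortfall of the KL rounds is always $O(d\log\log T)$.*

Summing Theorem 5.3 over time bounds the expected total shortfall of the random rounds by $6400d^3\ln(2dN)$. Adding the other two kinds of rounds proves Theorem 5.1. We sketch the three proofs here and give them in full in Appendix C.

*Proof Sketch of Theorem 5.2.* No price above $u(q)$ can sell the quantity $q$, so $F(b,\hat q)$ bounds the optimum. A safe price never loses the target. $\square$

*Proof Sketch of Theorem 5.3.* The types between $\hat q$ and $y$ have total weight at least the lost demand plus the distance from $p$ to the target's true value. This distance is at least $w/4$ on average. Lemma 4.2 converts the weight of these types into a drop in potential. The gaps sum to at most $d$, because they are controlled by at most $d$ contexts, along each of which they telescope. $\square$

*Proof Sketch of Theorem 5.4.* At each of $O(\log\log T)$ scales, each buyer is lost $O(d)$ times. A scale is used for KL rounds only while there are few cells. This limits the number of such rounds, and hence the loss from underpricing. $\square$

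**Remark 5.5** (Computation)**.** Apart from KL rounds, round $t$ requires $O(t)$ linear programs with $O(d+t)$ constraints each. Replacing every KL round by a random round gives an algorithm that uses only linear programming. The proof of Theorem 5.3, with $w_0=T^{-2}$, bounds its expected regret by $O(d^3\log(dT))$.

In a KL round we have $\rho\ge t^{-1/2}$ and $z\ge t^{-8}$. The points $s_K$ can therefore be found from polynomially many nearly uniform samples (Dyer et al., 1991), with failure probability at most $t^{-2}$. If the price is clipped to $[a,b]$, a failure leaves all knowledge sets valid, and failures add $O(1)$ to the expected regret.

## A. Production Costs and Linear Contracts

**Selling below cost.** Suppose the true profit is $(p-c)y$ and we run Algorithm 1 with $F(p,y)=(p-c)_+y$. The two objectives have the same optimal value. By the tie-breaking in Step 2, either $\hat q=0$ and $b=1$, or $F(b,\hat q)>0$. In both cases $b\ge c$. At the posted price, the objectives therefore differ by at most $(c-p)_+\le b-p\le\sigma$. Since our analysis bounds the total shortfall, the upper bound at most doubles. The lower bounds are unaffected, because the true profit never exceeds $F$.

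**Contracts.** The agent has actions $0,\dots,n$ with success probabilities $0=q_0<\dots<q_n\le1$. Under context $x\in B$, action $i$ costs $\langle\gamma_i,x\rangle$, where $\gamma_0=0$. Let
$$\eta_i=\frac{\gamma_i-\gamma_{i-1}}{q_i-q_{i-1}}.$$
We assume that $\eta_i\in[-1,1]^d$, and that for every task the marginal costs satisfy
$$0\le\langle\eta_1,x_t\rangle\le\dots\le\langle\eta_n,x_t\rangle\le1.$$
The principal sees $x_t$ and the value $r_t\in[0,1]$ of a success, and offers a bonus $\pi\in[0,1]$. The agent best responds, breaking ties toward higher effort. The principal observes the resulting success probability $y$ and earns $(r_t-\pi)y$.

**Lemma A.1.** *Both bounds of Theorem 1.1 hold for this problem.*

*Proof.* Moving from action $i-1$ to action $i$ changes the agent's utility by $(q_i-q_{i-1})(\pi-\langle\eta_i,x\rangle)$. The agent therefore takes the largest $i$ with $\langle\eta_i,x\rangle\le\pi$, or action $0$ if there is none.

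Put $p=1-\pi$ and $c=1-r_t$, so that the principal earns $(p-c)y$. In dimension $2d+2$, use the context $\frac12(1,1,x,x)$, and give the ranks in $(q_{i-1},q_i]$ the vector $(1,1,-\eta_i,-\eta_i)$. Their value is $1-\langle\eta_i,x\rangle$. Give any ranks above $q_n$ the zero vector. The context is admissible, and for $p>0$ the demand equals the success probability. For $p=0$ we report demand $1$ to the algorithm, and $(p-c)_+y$ is zero either way. The upper bound follows from Theorem 5.1 and the paragraph on selling below cost.

Conversely, the markets in the proof of Corollary 3.3 have vectors in $[0,1]^d$ and contexts $e_k$. Setting $\eta_i=(1,\dots,1)-\theta_{q_i}$ and $r_t=1-c$ turns each of them into an agent with the same feedback. $\square$

## B. Missing Proofs from Section 4

*Proof of Lemma 4.1.* (a) Since $\|x\|\le1$, the range of $K+zB$ lies in $[\ell-z,u+z]$. Its length $W$ is at least $u-\ell$. Consider a section of $K+zB$ orthogonal to $x$, with $(d-1)$-dimensional volume $A$. The body contains the two cones over this section whose apexes are its extreme points along $x$. Hence
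$$\operatorname{vol}(K+zB)\ge\frac{AW}{d\|x\|}.$$
The density of $\langle\Theta,x\rangle$ at this section is $A/(\|x\|\operatorname{vol}(K+zB))$, which is at most $d/W$.

(b) After a purchase, the new inflated set lies in $(K+zB)\cap\{\langle\theta,x\rangle\ge p-z\}$. So $\psi_z$ drops by at least $-\ln(1-G_K(p-z))\ge G_K(p-z)$. After a rejection, it lies in $(K+zB)\cap\{\langle\theta,x\rangle\le p+z\}$, which is a fraction $G_K(p+z)$ of the old volume. $\square$

*Proof of Lemma 4.2.* (a) Let $v$ be the buyer's value, $h=b-v$ and $G=G_K$. If $h\le0$, the buyer never rejects. Otherwise $a\le\ell\le v<b\le u$. The rejection probability is then $h/w$, and $G$ is $(d/h)$-Lipschitz. By Lemma 4.1, and because $G$ vanishes below $a-z$,
$$
\begin{aligned}
w\,\mathbb E\Delta&\ge\int_a^vG(p-z)\,dp+\int_v^b\big(1-G(p+z)\big)\,dp\\
&\ge\int_{-\infty}^vG(s)\,ds+\int_v^b\big(1-G(s)\big)\,ds-2z .
\end{aligned}
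$$
One of $G(v)$ and $1-G(v)$ is at least $1/2$. By the Lipschitz bound, the corresponding integral in the last line is at least the area of a triangle with height $1/2$ and base $h/(2d)$. Thus $w\,\mathbb E\Delta\ge h/(8d)-2z$, which rearranges to the claim.

(b) Apply (a) to the context $-x$ and the price $-p$. This exchanges purchases and rejections, except on the null event $p=v$. $\square$

*Proof of Lemma 4.3.* Let $w=b-a$. Note that $\rho\le1/(2d)$ and $z/w<\varepsilon^2=\rho^8$. Let $\hat K$ be the set with range $[a,b]$. Since $G_{\hat K}(s_{\hat K})\le1/2$ and $G_{\hat K}(b+z)=1$, Lemma 4.1(a) gives
$$b+z-s_{\hat K}\ge\frac w{2d}.\tag{2}$$
In particular $p\le s_{\hat K}-z\le b$.

Let $K^\circ$ attain the minimum, and let $[\ell^\circ,u^\circ]$ be its range. As $G_{K^\circ}(s_{K^\circ})>0$, we have $\ell^\circ-z<s_{K^\circ}\le s_{\hat K}$. Together with $u^\circ\ge b$ and (2), this gives
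$$u^\circ-\ell^\circ\ge\frac w{2d}-2z\ge\frac w{4d}.$$
So $G_{K^\circ}$ is $(4d^2/w)$-Lipschitz, and
$$G_{K^\circ}(p-z)=G_{K^\circ}(s_{K^\circ}-2z)\ge\frac\rho2-8d^2\rho^8\ge\frac\rho4.\tag{3}$$
Because this is positive, $p>\ell^\circ\ge a$. This proves (a).

Every set $K$ satisfies $G_K(p+z)\le G_K(s_K)\le\rho$, so (b) follows from Lemma 4.1(b). For (c), a purchase lowers $\psi_z(K^\circ)$ by at least $\rho/4$, by (3) and Lemma 4.1(b). A rejection lowers it by at least $\ln(1/\rho)\ge\ln2\ge\rho/4$. $\square$

## C. Missing Proofs from Section 5

We first record the invariants of Algorithm 1 and a bound on the weights.

**Lemma C.1.** *At all times $\theta_q\in K_q$, and $K_q$ is constant on cells. After Step 1, the range of $K_q$ is exactly $[\ell(q),u(q)]\subseteq[0,1]$, and both $\ell$ and $u$ are nonincreasing. In every round $m\le N$.*

*Proof.* Suppose that $\theta_q\in K_q$ for all $q$ at the start of a round. For $q'\ge q$, admissibility gives $\langle\theta_q,x\rangle\ge\langle\theta_{q'},x\rangle\ge\ell_0(q')$. Values are also nonnegative, so $\langle\theta_q,x\rangle\ge\ell(q)$. Symmetrically, $\langle\theta_q,x\rangle\le u(q)$. Hence Step 1 keeps $\theta_q$, and Step 4 keeps it by the definition of demand.

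The interval $[\ell(q),u(q)]$ is contained in the old range, so it is the new range. Monotonicity is immediate from the definitions of $\ell$ and $u$. Step 1 treats all ranks of a cell alike, and Step 4 separates ranks only at $y$, which is added to $Q$.

Finally, $Q\subseteq\{q_0,\dots,q_n\}$, and $Q$ gains at most one element per round. So $m\le\min\{n,t\}$ in round $t$. $\square$

Lemma C.1 and the choice of $\varepsilon$ show that the hypotheses of Lemma 4.3 hold in every KL round. Thus $p\in[a,b]$ in all rounds.

**Lemma C.2.** *The weights satisfy $\sum_i\omega_i\le5d$.*

*Proof.* We use a barycentric spanner (Awerbuch & Kleinberg, 2008). The set $X$ is compact. Let $r\le d$ be the dimension of its span, and choose $x^1,\dots,x^r\in X$ spanning a parallelepiped of maximum $r$-dimensional volume. By Cramer's rule, every $x\in X$ is a combination of these vectors with coefficients in $[-1,1]$. Each $\langle\theta_{q_i}-\theta_{q_{i+1}},x^k\rangle$ is nonnegative, so
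$$g_i\le\sum_{k=1}^r\langle\theta_{q_i}-\theta_{q_{i+1}},x^k\rangle\qquad(1\le i<n).$$
For each $k$, the sum over $i$ telescopes to at most $1$. Hence $\sum_{i=1}^{n-1}g_i\le d$, and $\sum_i\omega_i\le1+2+2d\le5d$. $\square$

*Proof of Theorem 5.2.* Take any price $p'$ and let $y'$ be its demand. If $y'>0$, then $p'\le\langle\theta_{y'},x\rangle\le u(y')$. If $y'=0$, then $p'\le1=u(0)$. Let $q$ be the least element of $Q$ with $q\ge y'$. Then $u(q)=u(y')$, and so
$$F(p',y')\le F(u(q),q)\le F(b,\hat q)\le F(p,y)+(b-p)+(\hat q-y)_+ .$$
This proves the first claim.

In a safe round, either $\hat q=0$ or the price $a$ is at most the target's value. In both cases $y\ge\hat q$, so $\sigma=w\le1/t^2$. These terms sum to less than $2$. $\square$

*Proof of Theorem 5.3.* Knowledge sets only shrink, so $\Phi$ never increases. We have $2d/z_0=2560d^3(2dN)^8\le(2dN)^{20}$. The bounds on $\Phi$ now follow from (1) and Lemma C.2.

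Fix a random round, and condition on everything before the price is drawn. Either $\varepsilon=1$ and $w>1/2$, or $w>\varepsilon^2>(2dm)^{-8}$. In both cases $w>w_0$.

Since $w>0$, the target is $\hat q=q_k$ for some $k\ge1$. Write $v_i=\langle\theta_{q_i},x\rangle$, with $v_0=1$ and $v_{n+1}=0$. Then $0\le v_i-v_{i+1}\le g_i$ for $0\le i\le n$. The demand is $y=q_j$ for a random $j\in\{0,\dots,n\}$ with $v_{j+1}\le p\le v_j$. Define
$$J=\begin{cases}\{j+1,\dots,k\}&\text{if }j<k,\\ \{k,\dots,j\}&\text{if }j\ge k.\end{cases}$$

We first bound the weight of $J$ from below. If $j<k$, then
$$0\le p-v_k\le v_j-v_k\le\sum_{i\in J}g_{i-1}\qquad\text{and}\qquad\hat q-y=\sum_{i\in J}(q_i-q_{i-1}).$$
If $j\ge k$, then $(\hat q-y)_+=0$ and
$$0\le v_k-p\le v_k-v_{j+1}\le\sum_{i\in J}g_i.$$
In both cases $\sum_{i\in J}\omega_i\ge|p-v_k|+(\hat q-y)_+$. Since $p$ is uniform on an interval of length $w$, we have $\mathbb E|p-v_k|\ge w/4$. Therefore
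$$\sum_i\omega_i\Pr[i\in J]\ge\frac w4+\mathbb E(\hat q-y)_+ .\tag{4}$$

We next bound the same sum from above. Let $\Delta_i$ be the drop in $\psi_{z_0}(K_{q_i})$ during Step 4, and let $\Delta=\sum_i\omega_i\Delta_i$. By Lemma C.1, the types $i\le k$ satisfy the hypothesis of Lemma 4.2(a), and the types $i\ge k$ satisfy that of Lemma 4.2(b).

A type $i<k$ lies in $J$ exactly when it rejects. A type $i>k$ lies in $J$ exactly when it purchases. For $i=k$ we add the two bounds of Lemma 4.2. Thus every $i$ satisfies
$$\Pr[i\in J]\le16d\,(\mathbb E\Delta_i+2z_0/w).$$
By Lemma C.2 and the choice of $z_0$,
$$\sum_i\omega_i\Pr[i\in J]\le16d\,\mathbb E\Delta+\frac{160d^2z_0}{w}\le16d\,\mathbb E\Delta+\frac w8.\tag{5}$$

Combining (4) and (5),
$$\mathbb E\sigma=\frac w2+\mathbb E(\hat q-y)_+\le4\Big(\frac w8+\mathbb E(\hat q-y)_+\Big)\le64d\,\mathbb E\Delta .$$
The drop in $\Phi$ over the whole round is at least $\Delta$, which completes the proof. $\square$

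*Proof of Theorem 5.4.* Fix a scale $\varepsilon=2^{-2^k}$ that is used in some KL round, and let $\rho=\varepsilon^{1/4}$ and $z=\varepsilon^4$. Since $2d\le1/\varepsilon$, (1) shows that at all times and for all $q$,
$$0\le\psi_z(K_q)\le5d\ln(1/\varepsilon).\tag{6}$$
These quantities never increase, whatever happens in other rounds. We bound the two parts of the shortfall over the KL rounds of this scale.

*Lost demand.* Every rank $q\le\hat q$ shares its knowledge set with the right endpoint of its cell. This endpoint lies in $Q$ and is at most $\hat q$. So whenever $q\in(y,\hat q]$, Lemma 4.3(b) shows that $\psi_z(K_q)$ drops by at least $\frac14\ln(1/\varepsilon)$. By (6), this happens at most $20d$ times for each $q$. Integrating over $q\in(0,1]$, the terms $(\hat q-y)_+$ sum to at most $20d$.

*Underpricing.* In each of these rounds, Lemma 4.3(c) shows that $\psi_z(K_q)$ drops by at least $\rho/4$ for some $q\in Q\setminus\{0\}$. In the last of these rounds, $|Q\setminus\{0\}|=m\le1/\rho$. Since $Q$ only grows, at most $1/\rho$ distinct ranks ever play this role. By (6), each does so at most $20d\ln(1/\varepsilon)/\rho$ times. There are thus at most $20d\,\varepsilon^{-1/2}\ln(1/\varepsilon)$ such rounds. Each has $b-p\le w\le\varepsilon$, so the terms $b-p$ sum to at most $20d\sqrt\varepsilon\ln(1/\varepsilon)$.

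Every KL round has $\varepsilon\ge w>1/T^2$, so at most $2+\log\log T$ scales occur. The total shortfall of the KL rounds is at most
$$20d\,(2+\log\log T)+20d\sum_{k\ge0}2^k\,2^{-2^{k-1}}=O(d\log\log T).\qquad\square$$
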